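# Generalized Stratified Sampling with Adaptive Thresholds: Error Bounds Polynomial in the Number of Strata for Stable Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized stratified sampling estimates small failure probabilities in two phases. Subset simulation fills $m$ strata using $N$ samples per level, and the limit states are then evaluated on a subsample. The available bias and variance expressions treat the thresholds as fixed, and the variance expression neglects correlation between chains and between levels. In this work, the scheme is analyzed with its actual sample-quantile thresholds and Metropolis chains, for one continuous stratification variable, an integer chain length, and reversible proposals and Phase-II sample sizes fixed in advance.

The main theorem assumes that the fixed-threshold chains are stable and non-degenerate, as follows from an explicit spectral gap condition. Once $N$ exceeds a polynomial in $m$ and the stability constant, the adaptive run agrees, with high probability and up to a smaller-order remainder, with a run at the ideal thresholds. This gives an error bound and a normal approximation whose variance retains all correlations. If the stability constant is bounded and failures are sufficiently concentrated in the tail of the stratification variable, a probability $P_f$ is estimated to fixed relative accuracy and confidence at a cost polynomial in $\log(1/P_f)$. For fixed $m$, the bias is also shown to be $O(1/N)$ without any stability assumption, and this order is attained.

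## 1. Introduction

Reliability assessment against natural hazards requires probabilities of the form

$$P_f=\mathbb E\,\mathbb 1_f(\sigma,\tau),$$

where $\sigma$ collects the inputs of a hazard model, $\tau$ collects the remaining independent uncertainties, and $\mathbb 1_f$ indicates violation of a limit state. Typically $P_f$ is small and $\mathbb 1_f$ is expensive. Arunachalam and Spence (2023) addressed both difficulties by combining double sampling (Rao 1973) with subset simulation (SuS) (Au and Beck 2001). Their scheme has since been used in risk optimization (Rodrigues et al. 2026). They obtained an $O(1/N)$ bias, a variance formula and consistency, by treating the thresholds as given and assuming away several correlations.

These statements concern $N\to\infty$ with the number of strata $m$ fixed. However, $m$ grows like $\log(1/P_f)$, and SuS is useful only when $N$ is far below $1/P_f$. A limit theorem at fixed $m$ does not say whether its conclusions apply in that range.

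Existing theory treats the adaptive thresholds and the dependence on $m$ largely separately. With exact conditional sampling, the bias and variance of adaptive splitting are known (Cérou et al. 2012). Unbiasedness also holds for path-space splitting, where the conditional dynamics can be simulated exactly (Bréhier et al. 2016). For Metropolis moves, the closest result is the central limit theorem of Cérou and Guyader (2016) for a version with multinomial resampling. They showed that adaptive and ideal thresholds give the same asymptotic variance, for a fixed number of levels and under regularity conditions on the score and the kernels. Their theorem does not say how large $N$ must be.

For prescribed intermediate distributions, unbiased splitting estimators are available (Botev and Kroese 2012; Vaisman et al. 2017). So are finite-sample bounds based on $L^r$ stability (Schweizer 2012) or on spectral gaps (Le Fay et al. 2026). The results on adaptive tempering and path selection (Beskos et al. 2016; Giraud and Del Moral 2017; Marion et al. 2018) concern other forms of adaptation. No bound polynomial in $m$ appears to have been published for quantile thresholds with Metropolis chains of fixed length.

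In this paper, such a bound is proved for the complete two-phase estimator, under stability and non-degeneracy conditions that involve only fixed thresholds (Theorem 1). The $O(1/N)$ bias is also proved for adaptive thresholds at fixed $m$, without these conditions (Theorem 2). Two analytical examples show that the earlier variance formula can be too small by an arbitrarily large factor and that the order of the bias cannot be improved.

## 2. Background

Let $\pi$ be the law of $\sigma$ on a standard Borel space, and let the stratification variable $\chi(\sigma)$ have a continuous distribution. Then $U(x)=\pi(\chi>\chi(x))$ is uniform on $(0,1)$ under $\pi$. The scheme uses only ranks, so it can be described through $U$ although $U$ is unknown. One limit state with $P_f>0$ is considered. Each result applies to every limit state evaluated on the same samples.

Fix integers $s\ge2$, $m\ge2$ and $t\ge1$, and put $p=1/s$, $d=m-1$ and $N=sK$ with $K$ an integer. Let $Q_1,\dots,Q_d$ be $\pi$-reversible proposal kernels chosen in advance. The component-wise proposal of Au and Beck (2001) is an example.

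**Phase I.** Level 0 consists of $N$ independent draws from $\pi$. Step $i=1,\dots,d$ is as follows.

1. Order level $i-1$ by increasing $U$, breaking ties by a fixed order of genealogical labels.
2. The first $K$ samples are *seeds*, and the others form *pool* $i$. The threshold $L_i$ is the $U$-value of sample $K+1$.
3. Each seed starts a chain of $s$ recorded states, the first being the seed itself. Consecutive recorded states are $t$ moves apart. A move proposes from $Q_i$ and is accepted if the proposal has $U<L_i$. The recorded states form level $i$.

Pool $m$ is the whole of level $d$. The pool sizes and weights are $\hat n_i=N-K$ and $w_i=p^{i-1}(1-p)$ for $i\le d$, with $\hat n_m=N$ and $w_m=p^d$.

**Phase II.** Each pool member receives an independent copy of $\tau$. From pool $i$, a fixed number $n_i\in\{1,\dots,\hat n_i\}$ of members is drawn uniformly without replacement. Let $\tilde P_i$ be the failing fraction of this subsample, and $\hat P_i$ that of the whole pool. Define

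$$\tilde P_f=\sum_{i=1}^m w_i\tilde P_i,\qquad \hat P_f=\sum_{i=1}^m w_i\hat P_i,\qquad n=\min_i n_i .$$

For $t=1$, $\tilde P_f$ is the estimator of Arunachalam and Spence (2023). Its conditional mean, given the pools and their copies of $\tau$, is $\hat P_f$.

## 3. Proposed Error Analysis

### 3.1 Reference scheme with fixed thresholds

Take $y=(y_1,\dots,y_d)$ with $1\ge py_1\ge p^2y_2\ge\dots\ge0$, and put $F_i(y)=\{U<p^iy_i\}$. Suppose that at step $i$ the seeds are all samples in $F_i(y)$, and that a move is accepted when its proposal lies in $F_i(y)$. The descendants of the $N$ initial samples then form independent trees, as in Botev and Kroese (2012). These are called *$y$-trees*. The $j$th tree contributes

$$Y_j(y)=\sum_{i=1}^m p^{i-1}\,\#\{\text{failing members of pool } i \text{ in tree } j\}.$$

The ideal choice is $y=\mathbf 1$, marked by a star. Its strata are $\mathbb S_i=\{p^i\le U<p^{i-1}\}$ for $i\le d$ and $\mathbb S_m=\{U<p^d\}$. With $P_i=\mathbb P(\text{failure}\mid\mathbb S_i)$ and $\vartheta^2=\mathbb V(Y_1^*)$, define

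$$v=\frac{\vartheta^2}{N}+v_{\rm II},\qquad v_{\rm II}=\sum_{i=1}^m w_i^2P_i(1-P_i)\Big(\frac1{n_i}-\frac1{\hat n_i}\Big).\tag{1}$$

Since $\vartheta^2$ is the variance of a whole tree, it includes the correlations between chains and between levels.

### 3.2 Conditions on the Markov chains

Let $M_i$ be the kernel of $t$ moves on $F_i(y)$, and put

$$\mu_i=s^i\pi,\qquad T_ig=\mathbb 1_{F_i(y)}\sum_{k=0}^{s-1}M_i^kg .$$

Thus $T_ig(x)$ is the expected sum of $g$ over the children of $x$. For $r\in(2,3]$ and $\Gamma\ge3$, write $\mathbb Y=[1-1/\Gamma,1+1/\Gamma]^d$ and consider two conditions.

**(A1) Stability.** For all $y\in\mathbb Y$ and $0\le i<l\le d$, the operator $T_{i+1}\cdots T_l$ from $L^r(\mu_l)$ to $L^r(\mu_i)$ has norm at most $\Gamma$.

**(A2) Non-degeneracy.** For $1\le i<d$, start an ideal level-$i$ chain from $\pi(\cdot\mid U<p^i)$ and count its recorded states with $U<p^{i+1}$. The conditional variance of this count given the seed has mean at least $1/\Gamma$.

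Condition (A1) is of the type used by Schweizer (2012) for non-adaptive algorithms. Both conditions follow from a spectral gap.

**Proposition 1.** *Let $0<\delta_0\le1/3$. Suppose that, whenever $|y_i-1|\le\delta_0$, each $M_i$ has norm at most $\lambda$ on the centered functions in $L^2(\pi(\cdot\mid F_i(y)))$, where*

$$1+\lambda+\dots+\lambda^{s-1}<\sqrt s.\tag{2}$$

*Then (A1) and (A2) hold with $r$ and $\Gamma$ depending only on $(s,\lambda,\delta_0)$. If $\pi=\pi'\otimes\pi''$, $Q_i=Q_i'\otimes Q_i''$, and $\chi$ depends only on the first component, it suffices to assume the gap for that component.*

For $p=0.1$, condition (2) holds when $\lambda\le0.68$. If single moves have any absolute spectral gap that is uniform over these thresholds, then (2) holds for some $t$ that does not depend on $N$ or $m$.

### 3.3 Choice of stratification variable

Enlarge the strata to $\mathbb S_i^+=\{\tfrac23p^i\le U<\tfrac43p^{i-1}\}$ for $i\le d$ and $\mathbb S_m^+=\{U<\tfrac43p^d\}$. Define

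$$a_i=s^{i-1}\,\mathbb P(\text{failure and }\sigma\in\mathbb S_i^+)\le\tfrac43,\qquad \Lambda=\sum_{i=1}^m p^{i-1}a_i^{1/r}.$$

Errors are measured in units of $\Lambda$. A good stratification variable makes failures very unlikely in the early strata, and $\Lambda$ is then comparable to $P_f$. Corollary 1 gives a sufficient condition.

### 3.4 Main results

**Theorem 1.** *Assume (A1) and (A2), and put $\beta=(r-2)/(16r)$. There are constants $C=C(r,s,t)$ and $D=D(r)$ such that*

$$v\le C\Lambda^2\Big(\frac{m\Gamma^2}{N}+\frac1n\Big),\tag{3}$$

*and such that the following holds whenever $N\ge C(m\Gamma)^D$. The adaptive run can be coupled with $N$ independent ideal trees so that, for an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-N^{-\beta}$:*

*(a) On $\mathcal E$, $\max_i|L_i/p^i-1|\le2N^{-1/4}$ and*

$$\Big|\hat P_f-\frac1N\sum_{j=1}^NY_j^*\Big|\le\Lambda N^{-1/2-\beta}.$$

*(b) The two-phase estimator satisfies*

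$$\big(\mathbb E[(\tilde P_f-P_f)^2\,\mathbb 1_{\mathcal E}]\big)^{1/2}\le\sqrt v+2\Lambda n^{-1/2}N^{-\beta}.$$

*(c) If $v>0$, $Z$ is standard normal, and $\varphi$ and its first three derivatives are bounded by 1, then*

$$\Big|\mathbb E\varphi\Big(\frac{\tilde P_f-P_f}{\sqrt v}\Big)-\mathbb E\varphi(Z)\Big|\le C(m\Gamma)^D\Big(1+\frac{\Lambda^2}{nv}\Big)^{3/2}n^{-\beta}.$$

The constants do not depend on the dimension, and no smoothness of $\chi$, of the kernels or of the limit state is required.

**Theorem 2.** *For every problem of the form described in Section 2, whether or not (A1) and (A2) hold,*

$$|\mathbb E\tilde P_f-P_f|\le C(m,s,t)/N .$$

### 3.5 Sample allocation and cost

**Corollary 1.** *Assume (A1) and (A2). Suppose that for some $A\ge1$ and $\alpha>r$,*

$$\mathbb P(\text{failure}\mid U=u)\le(AP_f/u)^\alpha\ \text{ for almost all }u,\qquad p^{m-1}\le AP_f .$$

*There are $C_1,C_2$ depending only on $(r,s,t,\alpha)$, and $D=D(r)$, such that for $\omega,\zeta\in(0,1)$ the choices*

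$$n_i=\Big\lceil\frac{C_1A^2}{\zeta\omega^2}\Big\rceil,\qquad N\ge C_2\Big[\Big(\frac{m\Gamma}{\zeta}\Big)^D+\frac{m\Gamma^2A^2}{\zeta\omega^2}\Big]$$

*give $\mathbb P(|\tilde P_f-P_f|>\omega P_f)\le\zeta$.*

*Proof.* For $i\le d$, the $i$th term of $\Lambda$ is at most a constant times $p^i\min\{1,(AP_f/p^i)^{\alpha/r}\}$. These bounds decay geometrically on both sides of $p^i=AP_f$. The last term is at most $\frac43p^d$. Hence $\Lambda\le C'AP_f$. Now apply (3), Theorem 1(b) and Markov's inequality, taking $C_2$ and $D$ large enough that $N^{-\beta}\le\zeta/2$ and $n_i\le\hat n_i$. ∎

For fixed $\Gamma,A,\omega,\zeta$ and the smallest admissible $m$, the scheme thus needs $O(\log(1/P_f))$ structural analyses. The number of hazard-model evaluations is at most $tmN$, which is polynomial in $\log(1/P_f)$.

### 3.6 Additional remarks

The difficulty in Theorem 1 is feedback. Each tree influences the thresholds, and the thresholds determine how that tree grows. Stability at each fixed $y$ does not by itself exclude a small gain at every level, which could compound exponentially in $m$.

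The proof separates two scales. The thresholds fluctuate at relative scale about $N^{-1/2}$, but they can be predicted to within $O(N^{-1/2-\beta})$ without looking at a given tree. The fluctuations caused by the other trees make it unlikely that any line of descent meets this narrow window more than a bounded number of times. The prediction is a representation in the style of Bahadur (1966). The use of noise to limit adaptivity resembles Dwork et al. (2015), although here no noise is added to the algorithm.

The results have several limitations:

- Theorem 1(b) controls the error on $\mathcal E$. It does not bound the unconditional variance.
- The degree $D$ is large, and $C$ grows exponentially in $st$. The theorem establishes polynomial growth and does not prescribe a practical value of $N$.
- The constant in Theorem 2 grows rapidly with $m$.
- Proposals tuned during the run, and allocations computed from the same samples, are not covered.

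## 4. Case Study

In both examples $\sigma$ is uniform on $(0,1)$, $\chi=-\sigma$ and $t=1$, so that $U=\sigma$.

### 4.1 Example 1: Correlation between levels

Let failure be $\{\sigma<p^d\}$, so that $P_f=p^d$ and $v=\vartheta^2/N$. Fix $\lambda\in(0,1)$ and a small $\delta_0>0$. With probability $(1-\lambda)(1+\delta_0)$, let $Q_i$ redraw a point of $(0,(1+\delta_0)p^i)$ uniformly on that interval. In all other cases it leaves the point unchanged. At the ideal threshold, $M_i$ stays put with probability $\lambda$ and otherwise draws from its stationary law. Put

$$\rho=\frac1{\sqrt s}\sum_{k=0}^{s-1}\lambda^k,\qquad\gamma=2\sum_{k=1}^{s-1}\Big(1-\frac ks\Big)\lambda^k .$$

Let $h_d=1$ and $h_{i-1}=T_ih_i$. Under $\pi(\cdot\mid U<p^i)$, the function $h_i$ has mean 1 and a variance $e_i$ satisfying $e_d=0$ and $e_{i-1}=s-1+\rho^2e_i$. The sum of $h_i$ along a stationary chain has variance $s(1+\gamma)e_i$, of which $s\rho^2e_i$ is explained by the seed. A tree has on average $p$ seeds per step. Adding the variances of the martingale increments gives

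$$\frac{\vartheta^2}{P_f^2}=e_0+(1+\gamma-\rho^2)\sum_{i=1}^{d-1}e_i .$$

The formula of Arunachalam and Spence (2023) gives instead $(s-1)[1+(d-1)(1+\gamma)]$.

If $\rho<1$, Proposition 1 applies for small $\delta_0$. As $m\to\infty$, the ratio of the two expressions tends to

$$\frac{1+\gamma-\rho^2}{(1+\gamma)(1-\rho^2)} .$$

This is about 2.1 for $p=0.1$ and $\lambda=0.6$, and it is unbounded as $\rho\uparrow1$. If $\rho>1$, then $\vartheta^2/P_f^2$ grows exponentially in $m$ while $\Lambda/P_f$ stays bounded. In view of (3), the constant $\sqrt s$ in Proposition 1 cannot be increased.

### 4.2 Example 2: Order of the bias

Let $m\ge3$, let $\tau$ be uniform on $(0,1)$, and let failure be $\{\tau>\sigma\}$. Let $Q_1,\dots,Q_{d-1}$ be the identity and $Q_d(x,\cdot)=\pi$. Suppose that $K=as^{d-1}+b$ with integers $a\ge0$ and $0<b<s^{d-1}$.

The last seeds are all copies of the $a$ smallest initial samples, together with $b$ copies of the next one, whose value is $L=L_d$. If the last chains did not move, the estimator would have mean $\mathbb E(1-\sigma)=P_f$. Given $L$, the $a$ smaller samples are uniform on $(0,L)$, so moving them does not change the mean.

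A seed at $L$ has moved after $k$ attempts with probability $1-(1-L)^k$, and moving raises its failure probability by $L/2$ on average. Keeping only the term $k=1$, and using $\mathbb EL=(a+1)/(N+1)\ge p^d/2$, gives

$$\mathbb E\tilde P_f-P_f\ge\frac{p^d\,\mathbb EL^2}{2N}\ge\frac{p^{3d}}{8N}.$$

The order in Theorem 2 is therefore attained for infinitely many $N$.

## 5. Conclusion

Generalized stratified sampling was analyzed with quantile thresholds and correlated Metropolis samples. When the fixed-threshold chains are stable and non-degenerate, a Phase-I sample size polynomial in the number of strata and the stability constant suffices for the adaptive scheme to behave like the ideal one. Its error is then governed by (1), which differs from the earlier formula through the correlations within whole trees. For a fixed number of strata, the bias is $O(1/N)$ for all reversible proposals fixed in advance. A practical value of the degree $D$, and an unconditional variance bound polynomial in $m$, remain open.

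## Appendix. Statistical Properties of the Adaptive Estimator

Besides the inequalities of Bernstein and Berry–Esseen and the Riesz–Thorin theorem, the following facts are used.

- For martingale differences and $1\le q\le2$, $\mathbb E|\sum\Delta_k|^q\le2\sum\mathbb E|\Delta_k|^q$ (von Bahr and Esseen 1965).
- For independent centered variables, $\mathbb E|\sum\Delta_k|^r\le C_r[\sum\mathbb E|\Delta_k|^r+(\sum\mathbb E\Delta_k^2)^{r/2}]$. A sum of independent Bernoulli variables with total mean $a$ has $r$th moment at most $C_r(a+a^r)$ (Rosenthal 1970).
- A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov 1982).

The notation $X\lesssim X'$ means $X\le C(m\Gamma)^DX'$ for some $C=C(r,s,t)$ and $D=D(r)$. "For large $N$" means for $N\ge C(m\Gamma)^D$ with constants of the same kind. Put

$$\delta=N^{-1/4},\qquad\varepsilon=N^{-1/2-\beta},\qquad R=N^{1/2-4\beta},\qquad c=\lceil4/\beta\rceil .$$

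Since $1/2-1/r=8\beta$,

$$NR^{-r}\le N^{-8\beta},\qquad\delta^{1-2/r}=N^{-4\beta}.\tag{4}$$

### A.1 Properties of the trees

All runs are constructed from $N$ independent *master trees*. Each root has law $\pi$. Each node at level $i-1$ carries $t(s-1)$ independent random maps representing $Q_i$. For every accept/reject pattern $e\in\{0,1\}^{t(s-1)}$ and position $k\in\{1,\dots,s\}$, the node has a child $(e,k)$. The child's state is obtained by applying, in order, the accepted maps among the first $t(k-1)$. Every node has its own maps and its own copy of $\tau$.

There are $B=s2^{t(s-1)}$ children per node and at most $B^m$ nodes per tree. The state of a node, and every proposal its chain could make, occur among the states of its children. Each node has marginal law $\pi$. Hence nodes in different master trees have different $U$-values almost surely.

A seed uses its maps and the current threshold to determine $e$, and keeps the children $(e,1),\dots,(e,s)$. This realizes the adaptive run and all $y$-trees as subtrees, with the correct laws. If $Y_j$ is the contribution of the $j$th actual tree, then

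$$\hat P_f=\frac1N\sum_jY_j .$$

The weights $p^{i-1}$ of the pool members of a tree sum to one, so $Y_j$ and $Y_j(y)$ lie in $[0,1]$. The actual tree equals the $y$-tree with $y_i=L_i/p^i$, unless its master tree contains one of the values $L_i$. There are at most $d$ such *exceptional* trees.

Let $Z_{j,i}(y)$ be the number of seeds at step $i$ in the $j$th $y$-tree.

**Lemma 1.** *Level $i$ of a $y$-tree has mean measure $\mu_i$ restricted to $F_i(y)$. At each move of step $i$, the proposals have mean measure at most $\mu_{i-1}$. Moreover, $\mathbb EZ_{j,i}(y)=py_i$ and $\mathbb EY_j(y)=P_f$.*

*Proof.* By induction, the seeds at step $i$ have mean measure $\mu_{i-1}$ restricted to $F_i(y)$, whose mass is $py_i$. By reversibility each move preserves this measure, and there are $s$ recorded states. The bound for proposals follows from $\pi Q_i=\pi$. After weighting by $p^{i-1}$, the mean measures of the pools are the restrictions of $\pi$ to the sets of a partition, which gives $\mathbb EY_j(y)=P_f$. ∎

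For $I\subset\{1,\dots,d\}$, the *$(y,I)$-tree* keeps all $B$ children of every node at the steps in $I$, and follows the $y$-tree rule at the other steps. Define the *load* of any subtree by

$$G=\sum_{l=0}^d\#\{\text{level-}l\text{ nodes with }U<\tfrac43p^l\}+\frac1\Lambda\sum_{i=1}^mp^{i-1}\#\{\text{failing level-}(i-1)\text{ nodes in }\mathbb S_i^+\}.$$

For $y\in\mathbb Y$, the load of a $y$-tree dominates $Z_{j,i}(y)$ and $Y_j(y)/\Lambda$.

**Lemma 2.** *Assume (A1). For $y\in\mathbb Y$ and $|I|\le c$, the $(y,I)$-tree satisfies $\mathbb EG^r\lesssim1$. In addition, (3) holds.*

*Proof.* Each $T_i$ is a positive contraction from $L^1(\mu_i)$ to $L^1(\mu_{i-1})$. By interpolation, (A1) holds for every exponent $q\in[1,r]$.

Let $T_i'$ be the mean offspring operator of the $(y,I)$-tree. For $i\in I$ it is a sum of $B$ powers of $Q_i$, so its norm is at most $B$. Products of consecutive $T_i'$ therefore have $L^q$ norm at most $B^c\Gamma^{|I|+1}$. Also, level $i$ has mean measure at most $B^c\mu_i$.

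Write $\langle g\rangle_l$ for the sum of a function $g\ge0$ over level $l$, and put $g_i=T'_{i+1}\cdots T_l'g$. Then $\langle g_i\rangle_i$, $0\le i\le l$, is a martingale. Its $i$th increment is a sum of conditionally independent centered variables $\Delta_x$, indexed by the nodes $x$ at level $i-1$, with

$$\mathbb E(|\Delta_x|^q\mid x)\le(2B)^q\,T_i'(g_i^q)(x).$$

Thus $\mathbb E\sum_x|\Delta_x|^q\le C\mu_i(g_i^q)$. The von Bahr–Esseen inequality gives

$$\mathbb E\langle g\rangle_l^q\le Cm\Gamma^{q(|I|+1)}\mu_l(g^q),\qquad1\le q\le2.\tag{5}$$

By Rosenthal's inequality, the $r$th absolute moment of the $i$th increment is at most

$$C\mu_i(g_i^r)+C\,\mathbb E\langle T_i'(g_i^2)\rangle_{i-1}^{r/2}\lesssim\mu_l(g^r),$$

where (5) was used with $q=r/2$. Summing the increments gives $\mathbb E\langle g\rangle_l^r\lesssim\mu_l(g^r)$. This controls the first sum in $G$.

Now let $g(x)$ be the conditional failure probability at $x$, multiplied by $\mathbb 1_{\mathbb S_i^+}(x)$. Then $\mu_{i-1}(g^q)\le a_i$ for $q\ge1$. Given the states, the $i$th failure count in $G$ is a sum of independent Bernoulli variables with total mean $\langle g\rangle_{i-1}$. Its $r$th moment is therefore $\lesssim a_i$. Minkowski's inequality and the definition of $\Lambda$ give $\mathbb EG^r\lesssim1$.

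For $I=\emptyset$, (5) bounds the second moment of the same count by $Cm\Gamma^2a_i$. Since $a_i^{1/2}\le Ca_i^{1/r}$, it follows that $\vartheta^2\le Cm\Gamma^2\Lambda^2$. Finally,

$$\sum_iw_i^2P_i\le\sum_ip^{2(i-1)}a_i\le C\Lambda^2,\tag{6}$$

and (3) follows. ∎

Let $\mathcal B_j$ be the event that, at some step $i$, the $j$th ideal tree tests a sample or a proposal with $|s^iU-1|\le2\delta$. By Lemma 1, $\mathbb P(\mathcal B_j)\le Cm\delta$. Outside $\mathcal B_j$, all $y$-trees with $\|y-\mathbf 1\|_\infty\le2\delta$ equal the ideal tree. So does the actual tree, if its normalized thresholds lie in this range.

**Lemma 3.** *Assume (A1). For large $N$, there is an event $\mathcal E_0$ of probability at least $1-3/N$ on which*

$$\Big|\sum_j\big(\Xi_j(y)\wedge R-\Xi_j(\mathbf 1)\wedge R\big)-N\,\mathbb E\big(\Xi_1(y)-\Xi_1(\mathbf 1)\big)\Big|\le\frac{K\varepsilon}4$$

*for all $\|y-\mathbf 1\|_\infty\le2\delta$ and each of the choices $\Xi_j=Z_{j,1},\dots,Z_{j,d},\,Y_j/\Lambda$.*

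*Proof.* For large $N$, $2\delta<1/\Gamma$. Fix $y$. The summands are independent, are bounded by $R$, and vanish outside $\mathcal B_j$. By Lemma 2, Hölder's inequality and (4), their second moments are $\lesssim N^{-4\beta}$. Truncation changes the mean of the sum by $\lesssim NR^{1-r}\le R$.

Cover the range of $y$ by a grid of mesh $h=N^{-3}B^{-2m}$. The logarithm of its size is at most $Cm^2\log N$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ the left side is $\lesssim N^{1/2-2\beta}\log N$ at every grid point.

With probability at least $1-2/N$, no two master trees contain $U$-values within $h$ of each other. Rounding $y$ to the grid then alters at most $d$ trees, and changes the left side by at most $dR+Nh$. The total is below $K\varepsilon/4=pN^{1/2-\beta}/4$ for large $N$. ∎

### A.2 Properties of the thresholds $L_i$

Let $K_i^*=\sum_jZ_{j,i}^*$. Define the predicted normalized thresholds, with and without tree $j$, by

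$$\tilde y_i=2-\frac{K_i^*}K,\qquad\eta_i^j=2-\frac{K_i^*-Z^*_{j,i}}K .$$

Let $W_{j,i}$ be the conditional variance of $Z_{j,i}^*$ given the ideal tree through level $i-2$. For $i=1$, let it be the unconditional variance $p(1-p)$. By (A2) and Lemma 1, $\mathbb EW_{j,i}\ge p/\Gamma$. Also $W_{j,i}\le s^2G_j^*$, where $G_j^*$ is the load of the ideal tree. Define

$$\mathcal E_1=\Big\{\max_jG_j^*\le R,\quad\|\tilde y-\mathbf 1\|_\infty\le\delta,\quad\min_i\sum_jW_{j,i}\ge\frac K{2\Gamma}\Big\}.$$

Lemma 2 and the inequalities of Markov and Chebyshev give

$$\mathbb P(\mathcal E_1^c)\lesssim NR^{-r}+(N\delta^2)^{-1}+N^{-1}\lesssim N^{-8\beta}.$$

For large $N$, on $\mathcal E_1$ one has $\|\eta^j-\tilde y\|_\infty\le R/K\le\varepsilon$ for every $j$, and all the events

$$\Omega^j=\Big\{|\eta_i^j-1|\le\frac1\Gamma\ \text{ and }\ \sum_{k\ne j}W_{k,i}\ge\frac K{4\Gamma}\ \text{ for all }i\le d\Big\}$$

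occur. Both $\eta^j$ and $\Omega^j$ are determined by the master trees other than $j$.

Call a level-$(i-1)$ node of tree $j$ *critical* if one of its $B$ children has $|s^iU-\eta_i^j|\le2\varepsilon$. On $\Omega^j$, grow a subtree $\mathcal T_j$ from the root as follows. At step $i$, a critical node keeps all its children with $U<\frac43p^i$. Every other node follows the $\eta^j$-tree rule.

A non-critical node behaves identically for all normalized thresholds within $2\varepsilon$ of $\eta_i^j$. Hence, on $\mathcal E_1$ and for large $N$, the following containment holds.

> **(C)** $\mathcal T_j$ contains every $y$-tree with $\|y-\tilde y\|_\infty\le\varepsilon$. It contains the actual tree through level $i$ whenever $|L_l/p^l-\tilde y_l|\le\varepsilon$ for all $l\le i$.

The second statement includes exceptional trees, because a node tied with such a threshold is critical.

**Lemma 4.** *Assume (A1). Let $\mathcal A_j$ be the event that $\Omega^j$ occurs and every node of $\mathcal T_j$ has fewer than $c$ critical strict ancestors. Then*

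$$\mathbb P(\Omega^j\setminus\mathcal A_j)\lesssim N^{-2},\qquad\mathbb E[G(\mathcal T_j)^r\mathbb 1_{\mathcal A_j}]\lesssim1 .$$

*Proof.* Write $\eta=\eta^j$. On $\mathcal A_j$, the tree $\mathcal T_j$ is contained in the union of the $(\eta,I)$-trees with $|I|<c$. There are at most $m^c$ of these. Conditioning on the other master trees and applying Lemma 2 proves the second bound.

For the first bound, let $\mathcal F_l$ be generated by the other ideal trees through level $l$, with $\mathcal F_{-1}$ trivial. Then $\eta_1,\dots,\eta_{i-1}$ and $\sum_{k\ne j}W_{k,i}$ are $\mathcal F_{i-2}$-measurable. Given $\mathcal F_{i-2}$, the count $K_i^*-Z_{j,i}^*$ is a sum of independent variables in $[0,s]$, with total variance $\sum_{k\ne j}W_{k,i}$. When this variance is at least $K/(4\Gamma)$, the Berry–Esseen inequality gives

$$\sup_z\mathbb P\big(|\eta_i-z|\le2\varepsilon\mid\mathcal F_{i-2}\big)\lesssim\frac{K\varepsilon+1}{\sqrt N}\lesssim N^{-\beta}.\tag{7}$$

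Fix $I=\{i_1<\dots<i_c\}$ and define an auxiliary subtree. At steps in $I$, critical nodes keep all children and the other nodes keep none. At the remaining steps, the $\eta$-tree rule is used. Given $\eta$, let $\psi_i$ be the density of the mean measure of level $i$ with respect to $\mu_i$, and let $\|\psi_i\|$ be its $L^2(\mu_i)$ norm. Then $\psi_0=1$, and $\psi_i$ depends only on $\eta_1,\dots,\eta_i$.

Let $\Omega_i$ be the event that the conditions defining $\Omega^j$ hold up to index $i$. Put $i_0=0$. By duality and (A1) with exponent 2,

$$\|\psi_{i_k-1}\|\le\Gamma\|\psi_{i_{k-1}}\|\quad\text{on }\Omega_{i_k-1}.\tag{8}$$

Now take $i\in I$. Let $\mathbb E'$ integrate over a parent $X\sim\pi$ and its random maps, with $\eta$ held fixed. Each child has law $\pi$, so the Cauchy–Schwarz inequality gives, for $g\ge0$,

$$\mu_i(\psi_ig)=s^{i-1}\mathbb E'\Big[\psi_{i-1}(X)\mathbb 1_{\rm critical}\sum_{\rm children}g\Big]\le B\big(s^{i-1}\mathbb E'[\psi_{i-1}(X)^2\mathbb 1_{\rm critical}]\big)^{1/2}\|g\|_{L^2(\mu_i)} .$$

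Therefore

$$\|\psi_i\|^2\le B^2s^{i-1}\,\mathbb E'[\psi_{i-1}(X)^2\mathbb 1_{\rm critical}].\tag{9}$$

The function $\psi_{i-1}$ is $\mathcal F_{i-2}$-measurable. For a fixed parent and fixed maps, criticality requires $\eta_i$ to fall in one of $B$ fixed intervals of length $4\varepsilon$. Averaging (9) over $\eta_i$ by means of (7), and then using (8), yields

$$\mathbb E\big[\|\psi_{i_k}\|^2\mathbb 1_{\Omega_{i_k}}\big]\lesssim N^{-\beta}\,\mathbb E\big[\|\psi_{i_{k-1}}\|^2\mathbb 1_{\Omega_{i_{k-1}}}\big].$$

Since $c$ depends only on $r$, iteration gives $\mathbb E[\|\psi_{i_c}\|^2\mathbb 1_{\Omega^j}]\lesssim N^{-\beta c}\le N^{-4}$.

Given the other master trees, the expected number of auxiliary nodes at level $i_c$ with $U<\frac43p^{i_c}$ is at most $\sqrt{4/3}\,\|\psi_{i_c}\|$. The probability that $\Omega^j$ occurs and such a node exists is thus $\lesssim N^{-2}$. If a node of $\mathcal T_j$ has at least $c$ critical strict ancestors, its line of descent contains such a node, with $I$ the set of steps of the first $c$ of them. A union bound over at most $m^c$ sets $I$ completes the proof. ∎

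Define

$$\mathcal E=\mathcal E_0\cap\mathcal E_1\cap\bigcap_j\big(\mathcal A_j\cap\{G(\mathcal T_j)\le R\}\big).$$

By Lemmas 3 and 4, Markov's inequality and (4), $\mathbb P(\mathcal E^c)\lesssim N^{-8\beta}$. This is at most $N^{-\beta}$ for large $N$.

**Proof of Theorem 1(a).** Work on $\mathcal E$, with $N$ so large that $dR\le K\varepsilon/4$. By (C), the truncation in Lemma 3 has no effect when $\|y-\tilde y\|_\infty\le\varepsilon$. Lemma 1 and the definition of $\tilde y$ then give

$$\Big|\sum_jZ_{j,i}(y)-K-K(y_i-\tilde y_i)\Big|\le\frac{K\varepsilon}4,\qquad\Big|\sum_j\big(Y_j(y)-Y_j^*\big)\Big|\le\frac{\Lambda K\varepsilon}4.\tag{10}$$

Suppose inductively that $|L_l/p^l-\tilde y_l|\le\varepsilon$ for $l<i$. Take $y_l=L_l/p^l$ for $l<i$, $y_i=\tilde y_i\pm\varepsilon$, and $y_l=\tilde y_l$ for $l>i$.

The number of actual level-$(i-1)$ samples with $U<p^iy_i$ differs from $\sum_jZ_{j,i}(y)$ only through exceptional trees. By (C), the difference is at most $dR$. By (10), that number is therefore below $K$ for the minus sign and above $K$ for the plus sign. Hence $|L_i/p^i-\tilde y_i|\le\varepsilon$, which closes the induction. In particular, $|L_i/p^i-1|\le\delta+\varepsilon\le2\delta$.

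Finally, apply the second inequality in (10) at the actual thresholds, and allow again for the exceptional trees. This gives

$$\Big|\sum_j(Y_j-Y_j^*)\Big|\le\Lambda(K\varepsilon/4+dR)\le\Lambda N\varepsilon.\qquad∎$$

### A.3 Properties of $\tilde P_f$

Given the master trees, $\tilde P_f$ has mean $\hat P_f$ and variance

$$V=\sum_iw_i^2\hat P_i(1-\hat P_i)\frac{\hat n_i}{\hat n_i-1}\Big(\frac1{n_i}-\frac1{\hat n_i}\Big).$$

Let $X_{j,i}$ count the failing members of pool $i$ in the $j$th actual tree. Then $w_i\hat P_i=p^{i-1}N^{-1}\sum_jX_{j,i}$ and $w_iP_i=p^{i-1}\mathbb EX_{1,i}^*$. Because the counts are integers,

$$\sum_ip^{q(i-1)}X_{j,i}\le Y_j^q\qquad(q\ge1),\tag{11}$$

and the same holds for ideal trees. On $\mathcal E$, (C) gives $Y_j\le\Lambda G(\mathcal T_j)$. Hence $\mathbb E[Y_j^r\mathbb 1_{\mathcal E}]\lesssim\Lambda^r$ by Lemma 4.

On $\mathcal E$, the actual and ideal trees agree outside $\mathcal B_j$. Using $w_i\le p^{i-1}$ and (11),

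$$\sum_iw_i^2|\hat P_i-P_i|\le\frac1N\sum_j\big(Y_j^2+Y_j^{*2}\big)\mathbb 1_{\mathcal B_j}+\sum_ip^{2(i-1)}\Big|\frac1N\sum_jX^*_{j,i}-\mathbb EX^*_{1,i}\Big| .$$

By Hölder's inequality and (4), the first term has expectation $\lesssim\Lambda^2N^{-4\beta}$ on $\mathcal E$. By (11) and the von Bahr–Esseen inequality with exponent $r/2$, the second has expectation $\lesssim\Lambda^2N^{2/r-1}=\Lambda^2N^{-16\beta}$. By (6), the factors $\hat n_i/(\hat n_i-1)$ change $v_{\rm II}$ by at most $C\Lambda^2/(nN)$. Hence, for large $N$,

$$\mathbb E\big[|V-v_{\rm II}|\mathbb 1_{\mathcal E}\big]\le\Lambda^2n^{-1}N^{-2\beta}.\tag{12}$$

**Proof of Theorem 1(b).** The event $\mathcal E$ is determined by the master trees. By part (a) and (12),

$$\mathbb E[(\tilde P_f-P_f)^2\mathbb 1_{\mathcal E}]\le\Big(\frac\vartheta{\sqrt N}+\Lambda\varepsilon\Big)^2+v_{\rm II}+\Lambda^2n^{-1}N^{-2\beta}.$$

Take square roots and use $n\le N$. ∎

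**Proof of Theorem 1(c).** Put $\xi=\Lambda^2/(nv)$. For independent centered $\Delta_k$ with total variance $u$, Lindeberg's replacement argument gives

$$\Big|\mathbb E\varphi\Big(x+\sum\Delta_k\Big)-\mathbb E\varphi(x+\sqrt uZ)\Big|\le C\sum\mathbb E|\Delta_k|^r.\tag{13}$$

Changing $u$ to $u'$ changes the Gaussian expectation by at most $|u-u'|/2$.

Given the master trees, represent the Phase-II hypergeometric counts as sums of independent Bernoulli variables. The centered summands of $\tilde P_f-\hat P_f$ then have total $r$th absolute moment at most

$$n^{1-r}\sum_iw_i^r\hat P_i\le n^{1-r}N^{-1}\sum_jY_j^r,$$

by (11). Make the following replacements in $\mathbb E\varphi((\tilde P_f-P_f)/\sqrt v)$, in order.

1. Restrict to $\mathcal E$ and replace $\tilde P_f-\hat P_f$ by $\sqrt VZ$. By (13), the error is $\lesssim N^{-\beta}+\xi^{r/2}n^{1-r/2}$.
2. Replace $V$ by $v_{\rm II}$. By (12), the error is at most $\xi N^{-2\beta}$.
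3. Replace $\hat P_f$ by $N^{-1}\sum_jY_j^*$ and remove the restriction to $\mathcal E$. By part (a), the error is at most $(1+\sqrt\xi)N^{-\beta}$.
4. Replace $N^{-1}\sum_j(Y_j^*-P_f)$ by an independent Gaussian variable of variance $\vartheta^2/N$. By (13) and Lemma 2, the error is $\lesssim\Lambda^rN^{1-r}v^{-r/2}\le\xi^{r/2}n^{1-r/2}$.

The resulting variable is standard normal. Since $r\le3$ and $r/2-1\ge\beta$, the errors sum to the stated bound. ∎

### A.4 Properties of the bias

**Proof of Theorem 2.** Put $b=s^d$, which bounds the size of any level of one tree. For an integer vector $k$, consider the run on the same master trees that keeps $k_i$ seeds at step $i$ and uses the next ordered value as its threshold. Thresholds are non-increasing along every such run.

Let $\mathcal K(\varrho)=\{k:\max_i|k_i-K|\le\varrho\}$. Only radii $\varrho\le(2d+1)b$ are needed. These runs are well defined, even with one tree deleted, once $K\ge3\varrho+2$. Smaller values of $K$ are absorbed into the constant.

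Let $L_i^j(k)$ be the thresholds when tree $j$ is deleted. Let $J_i^j(\varrho)$ be the smallest closed interval containing $L_i^j(k)$ for all $k\in\mathcal K(\varrho)$. The *reference tree* of $j$ is its fixed-threshold tree at the thresholds $L_i^j(K,\dots,K)$. These thresholds are independent of tree $j$, so by Lemma 1 the reference contribution has mean $P_f$.

Call $j$ *$(i,\varrho)$-clear* if no $U$-value in its master tree lies in $J_1^j(\varrho)\cup\dots\cup J_i^j(\varrho)$. Let $\nu_i(\varrho)$ be the number of indices that are not clear, with $\nu_0=0$.

*Step 1: deleting a clear tree.* Let $j$ be $(i,\varrho+b)$-clear. Let $z_l\le b$ be the number of seeds of its reference tree at step $l\le i$, and put $z_l=0$ for $l>i$. The claim is that, through level $i$, the full run with any $k\in\mathcal K(\varrho)$ consists of the reference tree of $j$ together with the run without $j$ that uses $k-z$.

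Suppose this holds through level $l-1$. Every value in master tree $j$ lies strictly on the same side of $L_l^j(k-z)$ as of the reference threshold. Inserting tree $j$ therefore moves the threshold sample from position $k_l-z_l+1$ to position $k_l+1$. The threshold, the other seeds and their chains are unchanged, and tree $j$ follows its reference tree. The claim follows by induction.

*Step 2: counting roots near a threshold.* Let $U_j^0$ be the value at the $j$th root. For $0\le i<d$ and $\nu=\nu_i(\varrho+2b)$, it will be shown that

$$\#\{j:U_j^0\in J_{i+1}^j(\varrho)\}\le2\varrho+b+(b+1)\nu.\tag{14}$$

By Step 1, each $(i,\varrho+2b)$-clear tree has the same level-$i$ samples in all full runs with $k\in\mathcal K(\varrho+b)$. Let $H(u)$ count these samples, over all such trees, that have value at most $u$.

Take a clear $j$ with $U_j^0\in J_{i+1}^j(\varrho)$. For $l\le i$, monotonicity of the thresholds gives $U_j^0\le\max J_l^j(\varrho)$, and clearness then gives $U_j^0<\min J_l^j(\varrho)$. Seeds are retained in their chains, so a copy of the root reaches level $i$. Distinct such $j$ therefore have distinct values $H(U_j^0)$.

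Choose $k,k'\in\mathcal K(\varrho)$ with $L_{i+1}^j(k)\le U_j^0\le L_{i+1}^j(k')$. Apply Step 1 to $k+z$ and $k'+z$. In either run without $j$, level $i$ consists of the samples of the other clear trees and at most $b\nu$ further samples. The first run has at least $K-\varrho+1$ samples with value at most $U_j^0$, and the second has at most $K+\varrho$. Hence

$$K-\varrho+1-b\nu\le H(U_j^0)\le K+\varrho+b .$$

At most $2\varrho+b+b\nu$ clear indices can satisfy this. Adding the $\nu$ other indices proves (14).

*Step 3: taking expectations.* Put $\ell_i(\varrho)=\sum_j\mathbb E|J_i^j(\varrho)|$. Every value in master tree $j$, including $U_j^0$, is uniform and independent of the intervals $J_i^j(\varrho)$. A union bound and (14) therefore give

$$\mathbb E\nu_i(\varrho)\le B^m\sum_{l\le i}\ell_l(\varrho),\qquad\ell_{i+1}(\varrho)\le2\varrho+b+(b+1)\,\mathbb E\nu_i(\varrho+2b).$$

Induction from $\nu_0=0$ yields $\mathbb E\nu_d(b)\le C(m,s,t)$. By Step 1 with $\varrho=0$, every $(d,b)$-clear actual tree equals its reference tree. Contributions lie in $[0,1]$, so

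$$|\mathbb E\tilde P_f-P_f|=|\mathbb E\hat P_f-P_f|\le\mathbb E\nu_d(b)/N.\qquad∎$$

### A.5 Properties of chains with a spectral gap

**Proof of Proposition 1.** Let $\Pi$ denote averaging over $F_i(y)$. The operator $\sum_{k<s}M_i^k(\mathrm{Id}-\Pi)$ has norm at most $\sum_{k<s}\lambda^k$ on $L^2$ and at most $2s$ on $L^\infty$. By interpolation,

$$\|T_i(g-\Pi g)\|_{L^r(\mu_{i-1})}\le\rho_r\|g\|_{L^r(\mu_i)},\qquad\rho_r=s^{-1/r}\Big(\sum_{k<s}\lambda^k\Big)^{2/r}(2s)^{1-2/r}.$$

By (2), $\rho_r<1$ for all $r>2$ close enough to 2. Also,

$$\|T_i\Pi g\|_{L^r(\mu_{i-1})}\le\tfrac32s\,\mu_i\big(|g|\mathbb 1_{F_i(y)}\big).$$

Take $\|g\|_{L^r(\mu_l)}=1$ and put $g_i=T_{i+1}\cdots T_lg$. Contraction in $L^1$ gives $\mu_i(|g_i|\mathbb 1_{F_i(y)})\le\mu_l(|g|\mathbb 1_{F_l(y)})\le4/3$. Hence

$$\|g_{i-1}\|_{L^r(\mu_{i-1})}\le\rho_r\|g_i\|_{L^r(\mu_i)}+2s,$$

and all these norms are at most $2s/(1-\rho_r)$.

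For (A2), condition further on all recorded states except the last, which can only decrease the mean conditional variance. With $h=\mathbb 1_{\{U<p^{i+1}\}}-p$ and norms taken under the stationary law, what remains is

$$\|h\|_2^2-\|M_ih\|_2^2\ge(1-\lambda^2)p(1-p).$$

It suffices to take $\Gamma$ as the maximum of $1/\delta_0$, $2s/(1-\rho_r)$ and $1/[(1-\lambda^2)p(1-p)]$.

In the product case, (A2) involves only the first component. Given that component's proposals, the second component is moved by powers of $Q_i''$, which are contractions on $L^r(\pi'')$. By Minkowski's inequality, $\|T_ig(x',\cdot)\|_{L^r(\pi'')}$ is bounded by the first component's operator applied to $x'\mapsto\|g(x',\cdot)\|_{L^r(\pi'')}$. Iterating this bound transfers (A1) to the product. ∎
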